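# Counting the Eigenvalues of a Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian $L_H$ and the signless Laplacian $J_H$ of a hypergraph are non-linear, so their number of eigenvalues is not bounded by the number of vertices $n$. We ask how large this number can be. For $L_H$ we prove that the maximum is exactly $(F_n+1)/2$, where $F_n\sim n!/(2(\ln 2)^{n+1})$ is the ordered Bell number. For $J_H$ it lies between $F_{n-1}$ and $F_n$. Edges of rank at most three suffice in both cases. We also show that huge spectra are typical: for every $r\ge 6$, the Laplacian of almost every $r$-uniform hypergraph has exactly one unit eigenvector for each non-trivial ranking of the vertices, with ties allowed. In random hypergraphs this holds once the number of edges is a large multiple of $n^5$, and the exponent $5$ is optimal for every such $r$.

## 1 Introduction

Spectral graph algorithms benefit from the fact that a graph has few eigenvalues. There are at most $n$ of them, and the Rayleigh quotient has no local minima other than the global one. For hypergraphs, the operators that satisfy rank-independent Cheeger inequalities are non-linear. The Laplacian $L_H$ of Louis [Lou15] and Chan et al. [CLTZ18] detects sparse cuts, and the signless Laplacian $J_H$ of Macgregor and Sun [MS21] detects bipartite components.

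The algorithm of [MS21] follows a diffusion until it reaches *some* eigenvector, and its guarantee depends on the corresponding eigenvalue. This raises a basic question: how many eigenvalues can a hypergraph have?

### 1.1 Our contribution

Let $F_n$ be the number of ordered partitions of an $n$-element set, that is, the number of rankings with ties.

Our first result is that the maximum number of distinct eigenvalues of $L_H$, over weighted hypergraphs on $n$ vertices, is exactly $(F_n+1)/2$. For $n=3,4,5,6$ this is $7,\ 38,\ 271,\ 2342$. For $J_H$ we determine the maximum up to a factor $F_n/F_{n-1}=O(n)$. We also show that the Rayleigh quotient of $J_H$, which the algorithm of [MS21] descends, can have $(n-1)!$ strict local minima with different values (Theorem 4.1).

Secondly, large spectra need neither weights nor many edges. The Laplacian of an unweighted hypergraph can have $n^{(1-o(1))n}$ distinct eigenvalues (Theorem 5.1). With $kn$ weighted edges of bounded rank, the maximum for either operator is $k^n$ up to a factor $2^{O(n)}$ (Corollary 5.1).

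Thirdly, we describe all the Laplacian eigenvectors of a dense random hypergraph (Theorem 6.1). For $r\ge6$, a random $r$-uniform hypergraph with at least $Cn^5$ expected edges has exactly $(F_n+1)/2$ eigenvectors up to scaling. Each of its $2^{n-1}-1$ cuts, whatever its conductance, gives a strict local minimum of the Rayleigh quotient on the vectors orthogonal to the constants. With $cn^5$ expected edges, for a small constant $c$, some ranking has no eigenvector.

### 1.2 Related work

Chan et al. [CLTZ18] proved that $L_H$ has a non-trivial eigenvalue, and asked whether there can be others. Li and Milenkovic [LM18] obtained $n$ min-max eigenvalues, which need not be distinct. The closest work is [MS21, Section 5.3]. It shows that the Laplacian of a single edge of rank three has $3$ eigenvalues and $7$ eigenvectors, and observes that the number of eigenvectors can grow faster than $n$. It also constructs $2^{n/3}$ eigenvectors of $J_H$, all with the same eigenvalue. We know of no earlier superpolynomial lower bound on the number of distinct eigenvalues of either operator.

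For a different non-linear operator, the graph $p$-Laplacian, the counting problem was raised by Amghibech [Amg03]. Colbrook [Col26] recently proved finiteness and exponential lower bounds in that setting.

The fact that $L_H$ acts as the Laplacian of a contracted graph once the ranking is fixed was used by Ikeda et al. [IMTY18] to study the heat equation. Lemma 4.2 below is the usual level-set argument for Lovász extensions [Lov83].

### 1.3 Organisation

Section 2 fixes the notation, and Section 3 records the bound given by linear algebra alone. Section 4 states the main result and studies the eigenvectors with a given ranking. Section 5 contains the constructions and completes the proof. Section 6 treats random hypergraphs.

## 2 Preliminaries

**Hypergraphs.** A hypergraph $H=(V,E,w)$ has $n$ vertices and positive edge weights. Its edges are distinct sets of size (*rank*) at least two. We assume that every degree $d(v)=\sum_{e\ni v}w(e)$ is positive. Let $D$ be the diagonal matrix of degrees, and put
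$$\mathrm{vol}(S)=\sum_{v\in S}d(v),\qquad \langle f,g\rangle=f^\top Dg.$$
Norms and orthogonality always refer to this inner product. We write $[P]$ for the indicator of a statement $P$.

Throughout, an upper sign refers to $J_H$ and a lower sign to $L_H$. For $f\in\mathbb R^V$ define
$$\Delta^\pm_f(e)=\max_e f\pm\min_e f,\qquad Q^\pm(f)=\sum_e w(e)\Delta_f^\pm(e)^2,\qquad R^\pm(f)=\frac{Q^\pm(f)}{\|f\|^2}.$$

**Eigen-pairs.** Let $S_f(e)$ and $I_f(e)$ be the sets of vertices of $e$ at which $f$ is largest and smallest. Let $K^\pm(f)$ be the compact convex set of all vectors
$$\sum_e w(e)\,\Delta_f^\pm(e)\,(\mu_e\pm\nu_e),$$
where $\mu_e$ and $\nu_e$ are probability vectors on $S_f(e)$ and $I_f(e)$. These vectors arise by distributing the weight of each edge over $S_f(e)\times I_f(e)$. For $f\ne0$, we call $(\lambda,f)$ an *eigen-pair* if
$$\lambda Df\in K^\pm(f).\tag{2.1}$$

For $L_H$ this is the definition in [LM18]. It also describes the eigen-pairs of the operators $D^{-1}L_H$ and $D^{-1}J_H$ in [CLTZ18, MS21]. Those papers select one element of $K^\pm(f)$ by rules that compare the rates of change of tied vertices. When the rate of change is $-\lambda f$, tied vertices have equal rates and the rules hold automatically.

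**Cells.** For an ordered partition $\pi=(B_1,\dots,B_k)$ of $V$, let $W_\pi$ be the space of vectors that are constant on every block. The *cell* $C_\pi\subseteq W_\pi$ consists of the vectors whose values strictly increase from $B_1$ to $B_k$. The $F_n$ cells partition $\mathbb R^V$. We call $\pi$ and $C_\pi$ *non-trivial* if $k\geq 2$.

For $g\in W_\pi$, let $\ell_e(g)$ be the value of $g$ on the last block meeting $e$, plus or minus its value on the first such block. This is linear in $g$, and equals $\Delta_g^\pm(e)$ on the closure $\overline C_\pi$. Put
$$Q_\pi(f,g)=\sum_ew(e)\ell_e(f)\ell_e(g).$$
A non-zero $f\in C_\pi$ is *stationary* if it is an eigenvector of this form, that is,
$$Q_\pi(f,g)=\lambda\langle f,g\rangle\qquad\text{for all }g\in W_\pi.\tag{2.2}$$
Equivalently, $f$ is a critical point of $R^\pm$ restricted to $C_\pi$, and $\lambda=R^\pm(f)$.

If $f\in C_\pi$, every $z\in K^\pm(f)$ satisfies $z^\top g=Q_\pi(f,g)$ on $W_\pi$. Hence eigenvectors are stationary. For $L_H$, taking $g=\mathbf 1$ shows that a stationary vector with $\lambda>0$ is orthogonal to $\mathbf 1$. If $H$ is connected, every non-constant vector has $R^-(f)>0$.

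**Perturbation.** We use the following standard fact [Kat76, Chapter II]. Fix linear functionals $\ell_e$ on a subspace of $\mathbb R^V$. Let $\lambda$ be a simple eigenvalue of the form $\sum_e w(e)\ell_e(\cdot)^2$ with respect to $\langle\cdot,\cdot\rangle$, with unit eigenvector $f$. Then $\lambda$ and $f$ are locally smooth functions of $w$, and
$$\frac{\partial\lambda}{\partial w(e)}=\ell_e(f)^2-\lambda\sum_{v\in e}f(v)^2.\tag{2.3}$$

## 3 A baseline bound

By (2.2), each cell contributes at most $n$ eigenvalues, so both spectra have size at most $nF_n$. For sparse hypergraphs the same argument gives more.

**Lemma 3.1.** *Let $k$ be a positive integer. If $H$ has at most $kn$ edges, each of rank at most $r$, then $L_H$ and $J_H$ each have at most $n(3kr^2)^n$ eigenvalues.*

*Proof.* Consider the hyperplanes $f(u)=f(v)$ for pairs $u,v$ that lie in a common edge. There are at most $M=kn\binom r2$ of them. Adding a hyperplane to an arrangement splits each face that it crosses into three. The crossed faces correspond to faces of an arrangement in one dimension less. By induction, the number of faces is at most $\sum_{i\le n}2^i\binom Mi\le(3kr^2)^n$.

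The sets $S_f(e)$ and $I_f(e)$ are fixed on each face. As in (2.2), the eigenvectors in a face are therefore eigenvectors of a single symmetric form on its span, which has at most $n$ eigenvalues. ∎

This argument ignores two constraints. An eigenvector of $Q_\pi$ need not lie in $C_\pi$, and a stationary vector with ties need not satisfy (2.1). An exact count has to deal with both.

## 4 Cells and the main result

**Theorem 4.1 (Main Result).** *Let $n\ge3$.*

1. *For every hypergraph on $n$ vertices, $L_H$ has at most $(F_n+1)/2$ distinct eigenvalues. Equality holds for some hypergraph with edges of rank at most three.*
2. *For every hypergraph on $n$ vertices, $J_H$ has at most $F_n$ distinct eigenvalues. For some hypergraph with edges of rank at most three it has at least $F_{n-1}$, of which $(n-1)!$ are attained at strict local minima of $R^+$ on the unit sphere.*

In this section we bound the contribution of one cell, and then give a condition under which every cell contributes.

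### 4.1 The eigenvalues in one cell

Similarly ordered vectors are positively correlated. Indeed, if $f\in C_\pi$ and $g\in\overline C_\pi$ is non-constant, then Chebyshev's sum identity gives
$$\mathrm{vol}(V)\langle f,g\rangle-\langle f,\mathbf 1\rangle\langle g,\mathbf 1\rangle=\sum_{\{u,v\}}d(u)d(v)\big(f(u)-f(v)\big)\big(g(u)-g(v)\big)>0.\tag{4.1}$$

**Lemma 4.1.** *Let $\pi$ be non-trivial.*

1. *If $f\in C_\pi$ and $g\in\overline C_\pi$ are eigenvectors of $L_H$ with positive eigenvalues $\lambda$ and $\lambda'$, then $\lambda'\le\lambda$. In particular, $C_\pi$ contributes at most one positive eigenvalue of $L_H$.*
2. *The cell $C_\pi$ contributes at most two eigenvalues of $J_H$.*

*Proof.* In the first statement both vectors are orthogonal to $\mathbf 1$, so $\langle f,g\rangle>0$ by (4.1). Take the vectors $\mu_e,\nu_e$ that witness (2.1) for $g$. Since $(\mu_e-\nu_e)^\top f\le\Delta^-_f(e)$, we have
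$$\lambda'\langle f,g\rangle\le\sum_ew(e)\Delta_g^-(e)\Delta_f^-(e)=Q_\pi(f,g)=\lambda\langle f,g\rangle.$$

For the second statement, suppose that $f_1,f_2,f_3\in C_\pi$ are eigenvectors with different eigenvalues. They are pairwise orthogonal by (2.2). By (4.1), the three numbers $\langle f_i,\mathbf 1\rangle$ then have pairwise negative products, which is impossible. ∎

### 4.2 Dealing with ties

In this subsection we consider only $L_H$ and drop the sign. For $\lambda=R(f)$ define
$$\Phi_f(h)=\max_{z\in K(f)}z^\top h=\sum_ew(e)\Delta_f(e)\Big(\max_{S_f(e)}h-\min_{I_f(e)}h\Big),\qquad \Psi_f(h)=\Phi_f(h)-\lambda\langle f,h\rangle.$$
The one-sided derivatives of $Q$ and of $Q-\lambda\|\cdot\|^2$ at $f$ in direction $h$ are $2\Phi_f(h)$ and $2\Psi_f(h)$.

A vector $f\in C_\pi$ is stationary exactly when $\Psi_f(\mathbf 1_B)=0$ for every block $B$. We call a stationary vector *strict* if also $\Psi_f(\mathbf 1_S)>0$ for every non-empty proper subset $S$ of a block. In words, breaking a tie raises the Rayleigh quotient to first order. We call $H$ *saturated* if it is connected and all its non-constant stationary vectors are strict.

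**Lemma 4.2.** *If $f\in C_\pi$ is strict, then $\Psi_f(h)\ge0$ for all $h$, with equality only for $h\in W_\pi$. Moreover, $f$ is an eigenvector.*

*Proof.* Write $h=g+\sum_j\alpha_j\mathbf 1_{S_j}$, where $g\in W_\pi$, $\alpha_j>0$, and the $S_j$ are non-empty proper subsets of blocks, nested within each block. Each set $S_f(e)$ or $I_f(e)$ lies in a single block, so maxima and minima over it are additive along this decomposition. Hence $\Psi_f(h)=\sum_j\alpha_j\Psi_f(\mathbf 1_{S_j})$, which proves the first claim.

It follows that no hyperplane strictly separates $\lambda Df$ from $K(f)$. Therefore $\lambda Df\in K(f)$. ∎

**Lemma 4.3.** *Let $H$ be saturated.*

1. *Every non-trivial cell $C_\pi$ contains exactly one unit eigenvector $f_\pi$. Its eigenvalue $\lambda_\pi$ is a simple eigenvalue of $Q_\pi$.*
2. *The local minima of $R$ on the unit sphere of $\mathbf 1^\perp$ are exactly the vectors $f_\pi$ for which $\pi$ has two blocks. All are strict local minima.*

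*Proof.* Let $f$ be any maximiser of $R$ over the unit vectors of $\overline C_\pi$, and put $\lambda=R(f)>0$. The cell $C_\sigma$ containing $f$ is a subset of $\overline C_\pi$. So $f$ is stationary, and hence strict.

Suppose that $\sigma\ne\pi$. Then some block of $\sigma$ is a union of several blocks of $\pi$; let $S$ be the last of these. For small $\tau>0$ the vector $f+\tau\mathbf 1_S$ lies in $\overline C_\pi$, and by strictness its Rayleigh quotient exceeds $\lambda$. This contradiction shows that every maximiser lies in $C_\pi$. By Lemma 4.2, $f$ is an eigenvector.

Suppose that $Q_\pi$ has an eigenvector $g$ for $\lambda$ which is not parallel to $f$. Since $\lambda>0$, the vector $g$ is non-constant, so the line $f+\mathbb Rg$ meets $\overline C_\pi\setminus C_\pi$. This gives a maximiser outside $C_\pi$, a contradiction. Thus $\lambda$ is simple. By Lemma 4.1 every eigenvector in $C_\pi$ has eigenvalue $\lambda$, and so is a multiple of $f$. This proves the first statement, and shows that $f_\pi$ is the only unit maximiser.

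A local minimum $f\in C_\pi$ on the unit sphere of $\mathbf 1^\perp$ satisfies (2.2) for $g\in W_\pi\cap\mathbf 1^\perp$, and trivially for $g=\mathbf 1$. So it is stationary and equals $f_\pi$. As $f_\pi$ is the only maximiser in its cell, $W_\pi\cap\mathbf 1^\perp$ must be a line. Hence $\pi$ has two blocks.

Conversely, let $\pi$ have two blocks and let $f=f_\pi$. Nearby vectors of $\mathbf 1^\perp$ are multiples of $f+h$ with $h\perp W_\pi$ small. By Lemma 4.2 and homogeneity, $\Psi_f(h)\ge c\|h\|$ for such $h$ and some $c>0$. Since $Q$ is convex,
$$Q(f+h)-\lambda\|f+h\|^2\ge2c\|h\|-\lambda\|h\|^2,$$
which is positive for small $h\ne0$. ∎

Saturation survives small changes of the weights. Here we regard absent edges as having weight zero.

**Lemma 4.4.** *If a weight vector $w$ is saturated, then so is every non-negative weight vector sufficiently close to $w$.*

*Proof.* Suppose not. Nearby hypergraphs are connected, so there are weights $w_j\to w$ with non-constant unit stationary vectors $f_j$ that are not strict. Passing to a subsequence, all $f_j$ lie in one cell $C_\pi$, violate strictness on one set $S$, and converge to some $f\in\overline C_\pi$.

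The limit is a unit vector orthogonal to $\mathbf 1$, and it satisfies (2.2) for $\pi$. Let $C_\sigma$ be its cell. The form $Q_\sigma$ is the restriction of $Q_\pi$ to $W_\sigma$. Hence $f$ is stationary for $w$, and therefore strict.

If $\sigma=\pi$, continuity gives $\Psi_f(\mathbf 1_S)\le0$, a contradiction. Otherwise, let $S'$ be the last block of $\pi$ inside a block of $\sigma$ that contains several. Then $f+\tau\mathbf 1_{S'}\in\overline C_\pi$ for small $\tau>0$, so
$$\Phi_f(\mathbf 1_{S'})=Q_\pi(f,\mathbf 1_{S'})=\lambda\langle f,\mathbf 1_{S'}\rangle.$$
This again contradicts strictness. ∎

## 5 Analysis of the constructions

The first two subsections give the constructions for the two statements of Theorem 4.1. The third discusses sparse and unweighted hypergraphs.

### 5.1 Attaining the maximum for $L_H$

**Lemma 5.1.** *For $n\geq3$, the complete $3$-uniform hypergraph with unit weights is saturated.*

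*Proof.* Let $f$ be non-constant and stationary, and let $z\in K(f)$ be given by uniform vectors $\mu_e,\nu_e$. By symmetry, $z$ is constant on each block. All degrees are equal, so stationarity gives $z=\lambda Df$.

Let $S$ be a non-empty proper subset of a block $B$. Choose $u\in S$, $v\in B\setminus S$ and $x\notin B$. The edge $e=\{u,v,x\}$ has $\Delta_f(e)>0$, and $\{u,v\}$ is either $S_f(e)$ or $I_f(e)$. In the first case move all of $\mu_e$ to $u$, and in the second move all of $\nu_e$ to $v$. This strictly increases $z^\top\mathbf 1_S$, so $\Psi_f(\mathbf 1_S)>0$. ∎

Many of the resulting eigenvalues coincide by symmetry. We now separate them.

**Lemma 5.2.** *For $n\ge 3$, there are weights on the pairs and triples of $V$ for which $L_H$ has $(F_n+1)/2$ distinct eigenvalues.*

*Proof.* By Lemmas 4.4 and 5.1, there is a non-empty open set $\Omega$ of positive saturated weights on all pairs and triples. We may shrink $\Omega$ so that the $n$ degrees are distinct throughout it.

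When $w$ is perturbed, the simple eigenvector $f_\pi$ of $Q_\pi$ moves smoothly and stays in $C_\pi$. It remains stationary, and hence is still the eigenvector of Lemma 4.3. So $\lambda_\pi$ is smooth on $\Omega$, with gradient (2.3).

Suppose that $\lambda_\pi=\lambda_\sigma$ on an open subset of $\Omega$. At a point of this subset, write $\lambda$ for the common value, and put $f=f_\pi$, $g=f_\sigma$ and $b(u)=f(u)^2-g(u)^2$. Comparing derivatives with respect to the weight of $\{u,v\}$ gives
$$2\big(f(u)f(v)-g(u)g(v)\big)=(1-\lambda)\big(b(u)+b(v)\big)\qquad(u\ne v).\tag{5.1}$$
All three of $f,g,b$ are orthogonal to $\mathbf 1$. Multiplying (5.1) by $d(v)$ and summing over $v\ne u$ therefore gives
$$-2d(u)b(u)=(1-\lambda)\,b(u)\,\big(\mathrm{vol}(V)-2d(u)\big),$$
or equivalently
$$b(u)\big((1-\lambda)\mathrm{vol}(V)+2\lambda d(u)\big)=0.$$

Since $\lambda>0$ and the degrees are distinct, $b$ has at most one non-zero entry. As $b\perp\mathbf 1$, it has none. Now (5.1) gives $ff^\top=gg^\top$, so $\sigma$ is $\pi$ or its reversal.

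For every other pair $\pi,\sigma$, the set $\{\lambda_\pi=\lambda_\sigma\}$ is thus closed and nowhere dense in $\Omega$. Any $w$ outside these finitely many sets gives $(F_n-1)/2$ distinct positive eigenvalues, together with the eigenvalue $0$. ∎

### 5.2 Splitting one eigenvalue of a graph

The energy $Q^+$ is not convex, and breaking a tie can move it in either direction. So for $J_H$ we use another approach. We start from a graph eigenvector with many ties, and add light edges of rank three that allow the ties to be broken in every possible way. The construction works for both operators.

**Lemma 5.3.** *Let $k\ge2$ and $n=kb+1$. There is a hypergraph on $n$ vertices, with $k(n-1)$ edges of rank at most three, for which $L_H$ and $J_H$ each have at least $F_k^{\,b}$ distinct eigenvalues. If $b=1$, then $k!$ of these eigenvalues of $J_H$ are attained at strict local minima of $R^+$ on the unit sphere.*

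*Proof.* Let $V=\{s\}\cup U$, where $U$ is a disjoint union of $k$-element sets $U_1,\dots,U_b$. For each $u\in U$, include the edge $\{s,u\}$ with weight $1$. For each pair $u,v$ in a common set $U_j$, include $\{u,v\}$ with weight $a$ and $\{s,u,v\}$ with weight $\varepsilon$. There are $k^2b=k(n-1)$ edges. We choose $a>0$ small, and then $\varepsilon>0$ small in terms of $a$.

*The graph.* For $\varepsilon=0$ we have a graph $G$, which tends to a star as $a\to0$. So the least eigenvalue $\lambda_0$ of $D^{-1}J_G$ is simple and close to $0$. It is positive because $G$ is connected and contains a triangle. By symmetry and the equation at $s$, its eigenvector is a multiple of
$$f_0=\mathbf 1_U-\frac1{1-\lambda_0}\mathbf 1_s.$$
The same vector belongs to the simple largest eigenvalue $2-\lambda_0$ of $D^{-1}L_G$.

*The candidates.* Let $\pi$ consist of one ordered partition of each $U_j$; there are $F_k^{\,b}$ choices. Let $W_\pi$ be the space of vectors that are constant on all the blocks, with $g(s)$ unrestricted. On $W_\pi$ define
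$$\ell_{\{x,y\}}(g)=g(x)\pm g(y),\qquad \ell_{\{s,u,v\}}(g)=g(u)\pm g(s),$$
where in the second formula $u$ is not earlier than $v$ in $\pi$.

Let $\lambda_\pi$ be the least eigenvalue (for $J_H$) or the largest eigenvalue (for $L_H$) of $\sum_ew(e)\ell_e(\cdot)^2$ on $W_\pi$. At $\varepsilon=0$ it is simple, with eigenvector $f_0\in W_\pi$. For all nearby weights it remains simple, and has a unit eigenvector $f$ close to $f_0/\|f_0\|$. In particular $f(s)<0<f(u)$ for $u\in U$. Moreover, writing $\lambda=\lambda_\pi$, for all $u,v\in U$ the numbers
$$f(u)\pm f(s)\quad\text{and}\quad(1-\lambda)\big(f(u)+f(v)\big)\pm2f(s)\quad\text{have sign }\mp,\tag{5.2}$$
since this holds for $f_0$.

Represent each $\ell_e$ by its coefficient vector $y_e$, taking $y_e=\frac12(\mathbf 1_u+\mathbf 1_v)\pm\mathbf 1_s$ for a triple whose vertices $u,v$ share a block. The residual
$$\rho=\lambda Df-\sum_ew(e)\ell_e(f)\,y_e$$
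vanishes at $s$ and sums to zero on every block.

*The candidates are correctly ordered.* With the weights $1,a,\varepsilon$, symmetry makes $\rho$ constant on blocks, so $\rho=0$. Let $d$ be the common degree of the vertices of $U$. For $u$ in a block $B$ of $U_j$, let $o_u$ be $(|B|-1)/2$ plus the number of vertices in earlier blocks of $U_j$. The equation $\rho(u)=0$ reads
$$\lambda d\,f(u)=(1+\varepsilon o_u)\big(f(u)\pm f(s)\big)+a(k-1\mp1)f(u)\pm a\sum_{x\in U_j}f(x).$$
Subtracting the equations for $u,v\in U_j$ gives
$$\big(\lambda d-1-a(k-1\mp1)-\varepsilon o_v\big)\big(f(u)-f(v)\big)=\varepsilon(o_u-o_v)\big(f(u)\pm f(s)\big).$$
The first factor is close to $\mp1$. By (5.2), $f(u)-f(v)$ has the sign of $o_u-o_v$. Hence $f$ ranks each $U_j$ exactly as $\pi$ does, and $\rho=0$ is an instance of (2.1).

*Perturbing the weights.* Now move all the weights slightly. The ranking is unchanged, and $\rho$ is small. For distinct $u,v$ in a block $B$ and $e=\{s,u,v\}$, set
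$$\mu_e(u)=\frac12+\frac{\rho(u)-\rho(v)}{|B|\,w(e)\,\ell_e(f)},$$
and define $\mu_e(v)$ symmetrically. This is a probability vector when $\rho$ is small. Compared with even splitting, these choices add $\sum_{v\in B}(\rho(u)-\rho(v))/|B|=\rho(u)$ at $u$. So $(\lambda_\pi,f)$ is an eigen-pair for every $\pi$, throughout an open set of weights.

*Separating the eigenvalues.* By (2.3),
$$\frac{\partial\lambda_\pi}{\partial w(\{s,u\})}-\frac{\partial\lambda_\pi}{\partial w(\{s,v\})}=\big(f(u)-f(v)\big)\Big((1-\lambda)\big(f(u)+f(v)\big)\pm2f(s)\Big).$$
By (5.2), the gradient of $\lambda_\pi$ therefore determines $\pi$. So no two of the functions $\lambda_\pi$ agree on an open set. As in Lemma 5.2, some choice of weights separates all of them, for both operators.

Finally, let $b=1$ and let $\pi$ have no ties. Then $W_\pi=\mathbb R^V$, and near $f$ the energy $Q^+$ equals the quadratic form above. Since $\lambda_\pi$ is the simple least eigenvalue of this form, $f$ is a strict local minimum of $R^+$. ∎

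*Proof of Theorem 4.1.* The $F_n-1$ non-trivial cells form pairs $\{C,-C\}$, and the two cells of a pair contribute the same eigenvalues. By Lemma 4.1, $L_H$ has at most $(F_n-1)/2$ positive eigenvalues, in addition to $0$. Likewise, non-constant vectors give at most $F_n-1$ eigenvalues of $J_H$, and constant vectors give at most one more. The lower bounds are Lemma 5.2 and the case $b=1$ of Lemma 5.3. ∎

### 5.3 Further discussion: sparse and unweighted hypergraphs

Lemmas 3.1 and 5.3 together show that the baseline bound is sharp up to a factor $2^{O(n)}$ when the rank is bounded.

**Corollary 5.1.** *Let $r\ge3$, and let $k\ge2$ divide $n-1$. Among hypergraphs with at most $kn$ edges of rank at most $r$, the maximum number of eigenvalues of either operator lies between $(k/3)^{n-1}$ and $n(3kr^2)^n$.*

So far we have used real weights to separate eigenvalues. A short path can do the same job by encoding a continued fraction.

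**Theorem 5.1.** *For all large $n$, there is an unweighted hypergraph on $n$ vertices for which $L_H$ has at least $\big(n-O(\sqrt{n\log n})\big)!$ distinct eigenvalues.*

*Proof.* We first allow integer weights. Given $k$, choose $m=O(\sqrt{k\log k})$ with $2^{m^2}>2k(k!)^2$. Put $M=m(2^m+1)+1$, and let $M_1,\dots,M_m\in\{2,\dots,2^m+1\}$ be parameters. The vertices are $s,t,x_1,\dots,x_m$ and the elements of $U=\{1,\dots,k\}$. Write $x_0=s$. The edges are:

- $\{s,u,v\}$ of weight $1$, for every pair $u,v\in U$;
- $\{s,u\}$ for $u\in U$, with the weight that makes $d(u)=k^2+u$;
- $\{x_{i-1},x_i\}$ of weight $1$ and $\{s,t,x_i\}$ of weight $M_i$, for $1\le i\le m$;
- $\{s,t\}$ of weight $M-\sum_iM_i$.

Fix a linear order $\pi$ of $U$. Let $j_u$ be the number of vertices after $u$, and put $\phi_u=1-j_u/d(u)\in(0,1]$. Since $(j+1)/(k^2+k)>j/k^2$ for $j<k$, the numbers $\phi_u$ strictly increase along $\pi$.

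For $\lambda\in(1,2]$ define $g_{m+1}=0$ and
$$1/g_i=\lambda M_i+(\lambda-1)\delta_i-g_{i+1},\tag{5.3}$$
where $\delta_i\in\{1,2\}$ is the number of path edges at $x_i$. By downward induction, $0<g_i<1$ for $i\le m$. Set
$$f(s)=-1,\qquad f(u)=\frac{\phi_u}{\lambda-\phi_u},\qquad f(t)=\frac1{\lambda-1},\qquad f(x_i)=-g_if(x_{i-1}).$$
Then $f$ orders $U$ according to $\pi$, and $f(s)<f(x_i)<f(t)$ for $i\geq1$. Direct substitution shows that (2.1) holds at every vertex other than $s$. Since $d(s)=\sum_ud(u)\phi_u+M+1$, the equation at $s$ is
$$(\lambda-1)d(s)=P_\pi(\lambda)+\frac M{\lambda-1}+g_1,\qquad\text{where }P_\pi(\lambda)=\sum_{u\in U}\frac{d(u)\phi_u^2}{\lambda-\phi_u}.\tag{5.4}$$
The right side tends to infinity as $\lambda\to1$, and is less than $d(s)$ at $\lambda=2$. So (5.4) has a root $\lambda_\pi\in(1,2)$, which is an eigenvalue.

The poles and residues of $P_\pi$ determine the pairs $(\phi_u,d(u))$, and hence determine $\pi$. So for $\sigma\ne\pi$, the function $P_\pi-P_\sigma$ has at most $2k$ zeros in $(1,2)$. Neither these zeros nor $d(s)$ depend on the parameters $M_i$.

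If $\lambda_\pi=\lambda_\sigma$, then this value $\lambda$ is one of those zeros, and (5.4) determines $g_1$. Since $0\le g_{i+1}<1<\lambda$, equation (5.3) then determines $M_1,g_2,M_2,\dots,M_m$ in turn. Thus at most $2k(k!)^2$ of the $2^{m^2}$ parameter choices produce a coincidence. Any other choice gives $k!$ distinct eigenvalues.

To remove the weights, add a set $Z$ of $O(m)$ new vertices with $2^{|Z|}$ larger than every weight. Replace each edge $e$ by $w(e)$ distinct edges $e\cup T$ with $T\subseteq Z$, one of them having $T=Z$. Extend each eigenvector by zero on $Z$. Every old edge has a positive maximum and a negative minimum, so vertices of $Z$ are never extreme, and (2.1) still holds. There are $k+O(\sqrt{k\log k})$ vertices, and enlarging $Z$ gives any greater number. ∎

## 6 Random hypergraphs

Let $H_r(n,p)$ be the unweighted hypergraph in which each $r$-set is an edge independently with probability $p$. In this section we consider only $L_H$. Implied constants depend only on $r$, and "with high probability" refers to $n\to\infty$.

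**Theorem 6.1.** *For every $r\ge6$ there are constants $C>c>0$ such that the following hold with high probability for $H=H_r(n,p)$.*

1. *If $pn^r\ge Cn^5$, then $H$ is saturated. In particular, $L_H$ has exactly $(F_n+1)/2$ eigenvectors up to scaling, and Lemma 4.3 describes all the local minima.*
2. *If $n^4\le pn^r\le cn^5$, then some cell contains no eigenvector.*

Put $\bar d=p\binom{n-1}{r-1}$ and $\delta=1/(128r^2)$. When $pn^r\ge n^4$, Chernoff and union bounds give the following properties with high probability. We assume them from now on.

- **(a)** Every degree lies within $n^{-5/4}\bar d$ of $\bar d$.
- **(b)** The number of edges containing any given pair or triple is within a factor $2$ of its mean. For a pair, the mean is $(r-1)\bar d/(n-1)$. In particular, $H$ is connected.
- **(c)** Inside any set of at most $\delta n$ vertices, every pair lies in at most $4r\delta\bar d/n$ edges.

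For (c), the mean is at most half the stated bound, so each of the at most $n^22^n$ events fails with probability $\exp(-\Omega(n^2))$.

### 6.1 Above the threshold

Let $f$ be non-constant and stationary, and let $B$ be a block with value $t$. Write
$$X=\{f<t\},\qquad Y=\{f>t\},\qquad A_-=\sum_{x\in X}(t-f(x)),\qquad A_+=\sum_{y\in Y}(f(y)-t).$$
Breaking a tie in $B$ will gain energy on any side of $B$ that contains many vertices. We first show that a side with few vertices cannot dominate.

**Lemma 6.1.** *If $|Y\cup B|\le\delta n$, then $A_+\le8A_-$. If $|X\cup B|\le\delta n$, then $A_-\le8A_+$.*

*Proof.* The second claim is the first applied to $-f$. Let $\bar f$ be the unweighted mean of $f$. Bound $\Delta_f(e)^2$ from below by the average of $(f(u)-f(v))^2$ over the pairs in $e$. By (a), (b) and $f\perp\mathbf 1$,
$$Q(f)\ge\frac{\bar d}r\sum_v(f(v)-\bar f)^2\ge\frac{\|f-\bar f\mathbf 1\|^2}{2r}\ge\frac{\|f\|^2}{2r}.$$
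So $\lambda\ge1/(2r)$. Stationarity at $B$ and (c) give
$$-\lambda t\,\mathrm{vol}(B)\le\sum_{e:\,I_f(e)\subseteq B}\Delta_f(e)\le|B|\,A_+\cdot\frac{4r\delta\bar d}n.$$
Hence $-t\le16r^2\delta A_+/n=A_+/(8n)$. Using $f\perp\mathbf 1$ once more,
$$\bar d\Big(\frac{A_+}2-2A_-\Big)\le\sum_vd(v)(f(v)-t)=-t\,\mathrm{vol}(V)\le\frac{\bar dA_+}4,$$
and the claim follows. ∎

The next lemma concerns arbitrary vertex sets. Let $X,S,S'$ be disjoint, with $S$ and $S'$ non-empty, and let $T\subseteq X$. Put $B=S\cup S'$ and $\theta=\mathrm{vol}(S)/\mathrm{vol}(B)$. Let $\mathcal F$ be the family of $r$-subsets of $X\cup B$ that meet both $T$ and $B$, and define
$$\Gamma(X,T,S,S')=\sum_{e\in\mathcal F\cap E}\big([e\cap S\ne\emptyset]-\theta\big).$$

**Lemma 6.2.** *There are $\eta,C>0$ such that, if $pn^r\ge Cn^5$, then with high probability all such sets satisfy*
$$\Gamma(X,T,S,S')\ge\eta\,\big(20\,[\,|X\cup B|>\delta n\,]-2\big)\;p\,|S||S'||T|\,n^{r-3}.$$

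*Proof.* We may assume that $M=|S||S'||T|\ge1$. Put $\theta_0=|S|/|B|$ and $a_e=[e\cap S\ne\emptyset]-\theta_0$.

The family $\mathcal F$ is invariant under permutations of $B$, so
$$\sum_{e\in\mathcal F}a_e=\sum_{e\in\mathcal F}\Big([e\cap S\ne\emptyset]-\frac{|e\cap S|}{|e\cap B|}\Big).$$
A term on the right is at least $1/r$ if $e$ meets both $S$ and $S'$, and is zero otherwise. The sum is therefore at least $r^{-4}M\binom{|X\cup B|-3}{r-3}\geq 0$. Choose $\eta\in(0,1]$ so that this is at least $20\eta Mn^{r-3}$ whenever $|X\cup B|>\delta n$ and $n$ is large.

Next, $|a_e|\le1$ and
$$\sum_{e\in\mathcal F}|a_e|\le\big((1-\theta_0)|S|+\theta_0|S'|\big)|T|\,n^{r-2}\le Mn^{r-2}.$$
By Bernstein's inequality, $\sum_{e\in\mathcal F\cap E}a_e$ falls more than $\eta pMn^{r-3}$ below its mean with probability at most
$$\exp(-\eta^2pMn^{r-4}/3)\le\exp(-\eta^2Cn/3).$$
There are at most $5^n$ choices of the sets, so $C=6/\eta^2$ suffices for a union bound.

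Finally, (a) gives $|\theta-\theta_0|=O(n^{-5/4}|S||S'|/|B|^2)$, and (b) gives $|\mathcal F\cap E|=O(|T||B|pn^{r-2})$. Replacing $\theta_0$ by $\theta$ thus changes the sum by $o(pMn^{r-3})$, uniformly over the sets. ∎

*Proof of Theorem 6.1(1).* Take $f,B,t,X,Y$ as in Lemma 6.1, and split $B$ into non-empty sets $S,S'$. By stationarity, $\Psi_f(\mathbf 1_S)=\Phi_f(\mathbf 1_S)-\theta\,\Phi_f(\mathbf 1_B)$. This equals
$$\sum_{e:\,S_f(e)\subseteq B}\Delta_f(e)\big([e\cap S\ne\emptyset]-\theta\big)+\sum_{e:\,I_f(e)\subseteq B}\Delta_f(e)\big([e\cap S'\ne\emptyset]-(1-\theta)\big).$$
Writing each $\Delta_f(e)$ as an integral over thresholds, we obtain
$$\Psi_f(\mathbf 1_S)=\int_0^\infty\Big(\Gamma\big(X,\{f\le t-\tau\},S,S'\big)+\Gamma\big(Y,\{f\ge t+\tau\},S',S\big)\Big)\,d\tau.$$
By Lemma 6.2,
$$\Psi_f(\mathbf 1_S)\ge\eta\, p\,|S||S'|\,n^{r-3}\,(\chi_-A_-+\chi_+A_+).$$
Here $\chi_-$ is $18$ if $|X\cup B|>\delta n$ and $-2$ otherwise, and $\chi_+$ is defined in the same way from $Y\cup B$.

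At least one of $\chi_-,\chi_+$ is $18$, and $A_-+A_+>0$. If both are $18$, the bound is positive. If one is $-2$, it is positive by Lemma 6.1. So $f$ is strict. ∎

### 6.2 Below the threshold

The obstruction is a cell in which any eigenvector must be concentrated on one vertex $y$. We choose the cell so that the edges through $y$ pull two tied vertices apart.

*Proof of Theorem 6.1(2).* Put $\kappa=pn^{r-3}$, so that $n\le\kappa\le cn^2$. Fix vertices $u,v,y$, and disjoint sets $Y_0,Z$ of size $\lfloor n/3\rfloor$ that avoid them.

*Choosing the cell.* For an $(r-2)$-set $T\subseteq Y_0\cup Z$, let
$$\xi_T=[T\cup\{u,y\}\in E]-[T\cup\{v,y\}\in E].$$
For $x\in Z$, let $\xi_x$ be the sum of $\xi_T$ over the sets with $T\setminus Y_0=\{x\}$. The variables $\xi_x$ are independent and identically distributed, with mean zero and variance $\Theta(\kappa)$. By the central limit theorem, each exceeds its standard deviation with probability at least $1/7$ for large $n$. Define
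$$Y=Y_0\cup\{x\in Z:\xi_x>0\},\qquad X=V\setminus(Y\cup\{u,v,y\}).$$

With high probability $\sum_{x\in Y\cap Z}\xi_x=\Omega(n\sqrt\kappa)$. The remaining variables $\xi_T$ were not used to choose $Y$. Given $Y$, their sum over $T\subseteq Y$ has mean zero and variance $O(n\kappa)$. By Chebyshev's inequality, with high probability
$$\Xi:=\sum_{T\subseteq Y}\xi_T=\Omega(n\sqrt\kappa).$$

Let $a_u$ and $b_u$ count the edges through $u$ that lie in $X\cup\{u\}$ and in $Y\cup\{u\}$, respectively. Define $a_v,b_v$ likewise. These edges avoid $y$, so they were not used to choose $Y$ either. Given $Y$, the differences $a_u-a_v$ and $b_u-b_v$ have mean zero and variance $O(n^2\kappa)$. With high probability both are at most $n^{3/2}\sqrt\kappa$ in absolute value.

*The shape of the eigenvector.* Suppose that every cell contains an eigenvector. Let $(\lambda,f)$ be an eigen-pair in the cell of $(X,\{u,v\},Y,\{y\})$, scaled so that the gaps between consecutive values are $\alpha,\beta,1$.

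The eigenvector in the cell of $(V\setminus\{y\},\{y\})$ is orthogonal to $\mathbf 1$, so its eigenvalue is $\mathrm{vol}(V)/(\mathrm{vol}(V)-d(y))>1$. Lemma 4.1 therefore gives $\lambda>1$.

By (a), $\mathrm{vol}(X)\mathrm{vol}(Y)\ge\mathrm{vol}(V)^2/5$. Also $\mathrm{vol}(V)=r|E|\ge6|E|$. Applying (4.1) and (2.2) with $g=\mathbf 1_{V\setminus X}$, we get
$$\tfrac65|E|(\alpha+\beta)\le\lambda\langle f,g\rangle\le\sum_e\Delta_f(e)\le|E|(\alpha+\beta)+d(y).$$
Hence $\alpha+\beta=O(1/n)$.

*The contradiction.* Let $z=\lambda Df\in K(f)$. By (b), the edges containing both $u$ and $v$ contribute at most $(\alpha+\beta)O(n\kappa)+O(\kappa)=O(\kappa)$ in absolute value to $z(u)$ and $z(v)$. Adding the contributions of the other edges gives
$$z(v)-z(u)=(1+\beta)\,\Xi+\alpha(a_v-a_u)-\beta(b_v-b_u)+O(\kappa)\ \ge\ \Omega(n\sqrt\kappa)-O(\kappa).$$

On the other hand, $|z(u)|\le(\alpha+\beta)d(u)+O(n\kappa)=O(n\kappa)$. Since $f(u)=f(v)$, we have $z(v)=z(u)\,d(v)/d(u)$, and so $|z(v)-z(u)|=O(\kappa)$ by (a). The two estimates force $\kappa=\Omega(n^2)$, which is false when $c$ is small enough. ∎

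## 7 Concluding remarks

Each ranking of the vertices, together with its reversal, accounts for at most one positive eigenvalue of $L_H$, and all of these eigenvalues can occur at once. Three questions remain open.

- Our bounds for $J_H$ differ by a factor of order $n$. Which is closer to the truth?
- Theorem 6.1 counts the eigenvectors of a random hypergraph. How many of their eigenvalues are distinct?
- How many cells contain an eigenvector in a dense random hypergraph of rank $3$, $4$ or $5$?
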